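# The Missing Persona: A Factorial Temperature Threshold for Normalized Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Who could make the choices that Bayesian Pairwise Merging (BPM) expects? BPM divides the difference of two $L$-dimensional reward vectors by its $\ell_\infty$ norm, then applies a Bradley–Terry likelihood with weights $w$ and temperature $\tau$. Without the division, this likelihood describes a judge who ranks outputs by noisy scores. We show that with it, the likelihood describes no such judge, and no population of them, unless $\tau$ is factorially large. For populations with linear utilities, the threshold is $\Theta(\|w\|_2\,L!\,(2/\pi)^L)$. Allowing arbitrary rankings lowers it by at most a factor $O(L)$, through a general reduction for translation- and scale-invariant choice rules. With $21$ and $29$ rewards, two of BPM's library sizes, the temperature must exceed $390$ and $1.4\times10^9$. At a fixed temperature, the worst-case error of the best population tends to $\frac14\tanh\frac1{2\tau}$ as $L$ grows. Euclidean normalization removes the obstruction.

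## 1 Introduction

The Bradley–Terry likelihood has a standard behavioral justification. A judge who adds Gumbel noise to the score of each output and prefers the higher total makes exactly these choices. More generally, a judge who scores outputs separately, or a group whose members have transitive preferences, chooses according to a distribution over rankings (Block and Marschak, 1960).

Shen et al. (2026) modify this likelihood to infer merge coefficients for a *persona*, meaning one user or a group. Their method, BPM, first rescales each reward difference to have unit $\ell_\infty$ norm. Their Assumption 1, on which weight recovery and merge optimality rest, says that the persona follows the resulting model. We ask *whether any distribution over rankings follows that model*.

The answer depends on the temperature. A suitable population always exists when $\tau$ is large enough, but the required value grows factorially with the number of rewards. We make three contributions.

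1. **The threshold temperature is factorial.** We determine it up to an absolute constant for linear utilities, and up to a factor $O(L)$ for arbitrary rankings, for every weight vector (§4.1).
2. **Arbitrary rankings reduce to linear utilities.** If an invariant rule comes from a distribution over rankings, dividing its margins by $L$ gives a rule that comes from linear utilities (§4.2).
3. **The mismatch is large at ordinary temperatures.** An asymptotically best population ignores the size of the normalized margin, and $2L$ outputs suffice to show this (§4.3).

## 2 Related Work

**Utility differences divided by distance.** BPM's likelihood is a moderate utility model (Halff, 1976; He and Natenzon, 2024). Shubatt and Yang (2024) develop a weighted $\ell_1$ version. Finite examples show that moderate transitivity does not imply random utility (Campello de Souza, 1983). Misiewicz (1989) shows that no nonconstant characteristic function depends only on $\|\xi\|_\infty$ when $L\ge3$. This rules out weight noise whose projection on each $\xi$ is logistic with scale $\tau\|\xi\|_\infty$, but it leaves other populations open. We know of no earlier threshold for this model.

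**Random linear utilities.** Gautier and Kitamura (2013) recover random coefficients by inverting the hemispherical transform, under smoothness conditions that exclude kinks in high dimension. Chang et al. (2024) show that linear random coefficients approximate all random utility models exactly when the attribute vectors are affinely independent. Our reduction concerns invariant rules on all of $\mathbb R^L$.

**Fourier and spectral tools.** We use the method of rotations (Calderón and Zygmund, 1956) and the logarithmic norm of triangular truncation (Mathias, 1993). Charikar et al. (2007) apply a related logarithmic bound to rankings. The integral formula for transforms of powers of $\|\xi\|_\infty$ appears in Koldobsky (2005), and integrability of such kernels in fixed dimension is classical (Weisz, 2012). Our estimates give the dependence on dimension. The lower bound involves subset sums of logarithmic random sets, studied for other purposes by Ford et al. (2023).

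## 3 Rational Personas

### 3.1 Problem Formulation

**Normalized choices.** Identify an output with its standardized reward vector in $\mathbb R^L$. For $w$ in the simplex $\Delta^{L-1}$ and $\tau>0$, BPM's model prefers $x$ to $y$ with probability

$$
p_{w,\tau}(x,y)=\sigma\!\left(\frac{g_w(x-y)}{\tau}\right),\qquad g_w(\xi)=\frac{w^\top\xi}{\|\xi\|_\infty},\qquad g_w(0)=0,
$$

where $\sigma$ is the logistic function. Its margin $2p_{w,\tau}(x,y)-1$ equals $m_{w,\tau}(x-y)$, where

$$
m_{w,\tau}=\tanh\frac{g_w}{2\tau}.
$$

**Populations.** A *rule* is a real odd function $m$ on $\mathbb R^L$, continuous away from $0$, with $m(t\xi)=m(\xi)$ for $t>0$. It is *rational* if every finite $X\subset\mathbb R^L$ carries a random ranking with

$$
\Pr(x\succ y)=\tfrac12\bigl(1+m(x-y)\bigr)\qquad\text{for distinct }x,y\in X.
$$

The rankings need not be linear, continuous or monotone in the rewards. By translation and scaling, the definition is unchanged if $X$ must lie in a given nonempty open set.

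A rule is *linearly rational* if $m(\xi)=\mathbb E\operatorname{sgn}(U^\top\xi)$ for some random vector $U$. Such a rule is rational: rank by $U^\top x$ and break ties uniformly at random.

### 3.2 Linear Cost

We measure the distance from linear rationality by allowing signed populations. The *linear cost* of a rule is

$$
\|m\|_*=\inf\Bigl\{\|\mu\|:\ m(\xi)=\int\operatorname{sgn}(\theta^\top\xi)\,d\mu(\theta)\ \text{ for all }\xi\Bigr\},\tag{1}
$$

where $\mu$ is a signed measure on the unit sphere and $\|\mu\|$ is its total variation. A rule is linearly rational exactly when $\|m\|_*\le1$ (Appendix A.1).

## 4 Results

### 4.1 The Threshold Temperature

Set

$$
T_L=L!\left(\frac2\pi\right)^L,\qquad \underline\tau_L=\frac{(L-2)!}{12\,L^3\,\pi^{L-2}}.
$$

**Theorem 1 (Factorial threshold).** *There are absolute constants $c,C>0$ such that the following hold for all $L\ge17$, $w\in\Delta^{L-1}$ and $\tau>0$.*

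1. *If $\tau\ge C\|w\|_2T_L$, then $m_{w,\tau}$ is linearly rational.*
2. *If $\tau\le c\|w\|_2T_L$, it is not linearly rational.*
3. *If $\tau\le c\|w\|_2T_L/L$, or if $\tau\le\underline\tau_L$, it is not rational.*

The proof occupies Appendices A.3–A.6.

**The explicit bound applies at practical sizes.** BPM's captioning and summarization libraries have $21$ and $29$ rewards, and

$$
\underline\tau_{21}>390,\qquad \underline\tau_{29}>1.4\times10^9.
$$

Above $390$, every choice probability is within $0.001$ of one half. BPM's prior $\log\tau\sim\mathcal N(\log2,1)$ gives that range probability below $10^{-7}$. The theorem does not cover the story library, which has $16$ rewards.

### 4.2 From Rankings to Linear Utilities

The third part of Theorem 1 rests on a statement that involves no particular norm or link function.

**Theorem 2 (Reduction).** *Every rational rule on $\mathbb R^L$ satisfies $\|m\|_*\le L$. Equivalently, $m/L$ is linearly rational.*

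Linear cost therefore decides rationality up to a factor $L$, although the definition of rationality allows arbitrary rankings of arbitrarily many outputs (Appendix A.2).

### 4.3 Distance from Every Population

For finite $X$, let $\delta(X)$ be the minimum, over random rankings of $X$, of

$$
\max_{x\ne y\in X}\bigl|\Pr(x\succ y)-p_{w,\tau}(x,y)\bigr|.
$$

**Theorem 3 (Best approximation).** *Every finite $X$ satisfies $\delta(X)\le\frac14\tanh\frac1{2\tau}$. Let $L\to\infty$ along any sequence of weights and of temperatures $0<\tau\le L^{o(1)}$. Then there are sets $X$ of at most $2L$ outputs with*

$$
\delta(X)\ge\left(\tfrac14-o(1)\right)\tanh\frac1{2\tau}.
$$

The upper bound comes from a judge who ranks by $w^\top x$ with a fixed probability and otherwise ranks at random. Asymptotically, no population does better (Appendix A.7).

## 5 Analysis

### 5.1 The Source of the Obstruction

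**The corners of the cube produce the factorial.** The following outline is made precise in the appendix. Near a vertex of the cube, $\|\xi\|_\infty$ is a maximum of $L$ linear forms. Each form contributes a factor $\frac1\pi\log t$ to the Fourier mass below frequency $t$, and integrating against $dt/t^2$ gives $L!/\pi^L$. The $2^L$ vertices could cancel one another. They mostly do not, because the typical frequency coordinates grow like $e^j$, while the first $j$ of them have only $2^j$ subset sums.

**Euclidean normalization has no threshold.** The logistic law is that of $VG_1$, where $G_1$ is standard normal and $V>0$ is independent (Andrews and Mallows, 1974). Take $U=w+\tau VG$ with $G\sim\mathcal N(0,I)$. Then

$$
\Pr(U^\top\xi>0)=\sigma\!\left(\frac{w^\top\xi}{\tau\|\xi\|_2}\right)
$$

for all $L$ and $\tau$. This is the familiar random-coefficient probit construction (Hausman and Wise, 1978) with a random scale. Dividing by $\|\xi\|_2$ still discards magnitudes and keeps the weighted contrast in $[-1,1]$.

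### 5.2 Interpretation and Scope

**The results concern the model for each pair.** We read Assumption 1 as a property of the persona, valid whichever pairs are shown. It may still hold on one particular pool, or for a judge whose comparisons do not come from rankings. Our results do not contradict BPM's measured win rates. They indicate that, for a transitive persona, the relevant guarantee is the misspecified case of Proposition 2 in Shen et al. (2026), where the target depends on the pool.

**Filtering is covered in one case.** BPM keeps a label when two presentation orders agree. If the two verdicts are independent draws from one population, filtering doubles the log-odds, so the thresholds are halved. Other filters, including the removal of ties, are outside our analysis.

## 6 Conclusion

Normalizing reward differences by their largest coordinate separates the Bradley–Terry model from its random utility interpretation. That interpretation returns only at temperatures within a polynomial factor of $L!(2/\pi)^L$. The threshold is sharp up to constants for linear utilities. Whether nonlinear rankings can gain any of the remaining factor $L$ is open.

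## A Details and Derivations

### A.1 Notation and Kernels

The letters $c,C$ denote positive absolute constants that may change between lines. The *kernel* of $f$ is

$$
\check f(u)=(2\pi)^{-L}\int e^{-iu^\top\xi}f(\xi)\,d\xi,
$$

understood as a tempered distribution when necessary. The indicator of $[-r,r]^L$ has kernel $\prod_jD_r(u_j)$, where $D_r(t)=\sin(rt)/(\pi t)$. We write $\kappa(t)=1/(1+t^2)$, and $\mathbb E_\epsilon$ averages over independent uniform signs.

**Proposition 1 (Kernel formula).** *A rule $m$ has finite linear cost if and only if $\check m$ is a locally finite measure away from $0$. In that case a unique odd measure $\mu$ satisfies (1), $\|m\|_*=\|\mu\|$, and in polar coordinates*

$$
\check m=\frac{2}{\pi i}\,\frac{dr}{r}\otimes\mu\qquad\text{on }\mathbb R^L\setminus\{0\}.\tag{2}
$$

*The rule is linearly rational if and only if $\|m\|_*\le1$.*

*Proof.* Only the odd part of $\mu$ contributes to (1), and passing to it does not increase the norm. We have

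$$
\operatorname{sgn}x=\lim_{T\to\infty}\frac2\pi\int_{1/T}^T\frac{\sin rx}{r}\,dr,\tag{3}
$$

with uniformly bounded partial integrals. For odd $\mu$, this gives (2), and hence uniqueness and the norm formula.

Conversely, suppose $\check m$ is a measure away from $0$. It is dilation invariant, odd and purely imaginary, so it has the form (2) for a finite real odd $\mu$. The difference between the two sides of (1) then has kernel supported at $0$. It is therefore a polynomial almost everywhere, and it vanishes because it is bounded and odd. To obtain (1) at every $\xi\ne0$, average over balls shrinking to $\xi$. The averages of $\operatorname{sgn}(\theta^\top\cdot)$ converge to $\operatorname{sgn}(\theta^\top\xi)$, including when this value is $0$.

Finally, $2\mu_+$ also represents $m$ and has mass $\|\mu\|$. If that mass is at most $1$, adding a multiple of the uniform measure gives a probability law. In the other direction, use the law of $U/\|U\|_2$ restricted to $U\ne0$. ∎

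### A.2 Proof of the Reduction

The next bound is the standard estimate for triangular truncation. We include a proof because the constant matters.

**Proposition 2 (Rankings against matrices).** *Rank the set formed by $x_1,\dots,x_N,y_1,\dots,y_N$, and let $S_{ab}=\operatorname{sgn}(\operatorname{rank}x_a-\operatorname{rank}y_b)$. Every complex $N\times N$ matrix $B$ satisfies*

$$
\Bigl|\frac1N\sum_{a,b}B_{ab}S_{ab}\Bigr|\le\frac2\pi(\log N+3)\,\|B\|_{\rm op}.
$$

*Proof.* Let $\theta_j=(2j-1)\pi/(2N)$. For integers $|k|<2N$,

$$
\operatorname{sgn}k=\frac1{2N}\sum_{j=1}^{2N}\cot(\theta_j/2)\sin(k\theta_j).
$$

Indeed, for $k\ge1$ we have $\cot(\theta/2)\sin k\theta=1+2\sum_{l=1}^{k-1}\cos l\theta+\cos k\theta$, and each cosine sums to zero over the $\theta_j$. The coefficients satisfy

$$
\frac1{2N}\sum_j|\cot(\theta_j/2)|\le\frac4\pi\sum_{j=1}^N\frac1{2j-1}\le\frac2\pi(\log N+3).
$$

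Substitute the rank difference for $k$. Each sine matrix is the average of two rank-one matrices with entries of modulus one, and each of these pairs with $B$ to at most $N\|B\|_{\rm op}$. ∎

*Proof of Theorem 2.* Let $\Lambda_M(\xi)=\prod_j(1-|\xi_j|/M)_+$ for an integer $M\ge1$, and let $K_M$ be the kernel of $m\Lambda_M$.

*A bound over many scales.* Let $h$ be measurable and supported on $[-\pi,\pi]^L$, with $|h|\le1$. Then

$$
\int hK_M=\int m\Lambda_M\check h=M^{-L}\iint_{[0,M)^L\times[0,M)^L}m(x-y)\,\check h(x-y)\,dx\,dy.
$$

Write $x=a+\alpha$ and $y=b+\beta$, where $a,b\in\{0,\dots,M-1\}^L$ and $\alpha,\beta\in[0,1)^L$. Fix $\alpha$ and $\beta$. The matrix $B_{ab}=\check h(a-b+\alpha-\beta)$ is a section of the convolution operator on $\ell_2(\mathbb Z^L)$ with symbol $h(u)e^{-iu^\top(\alpha-\beta)}$, so $\|B\|_{\rm op}\le1$.

By rationality, $m(a+\alpha-b-\beta)=\mathbb E S_{ab}$ for a random ranking. Apply Proposition 2 with $N=M^L$, integrate over $\alpha,\beta$, and optimize over $h$. This gives

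$$
\int_{[-\pi,\pi]^L}|K_M|\le\frac2\pi(L\log M+3).
$$

*A bound at one scale.* Scale invariance gives $K_{2M}(u)=2^LK_M(2u)$. Let $E=\{\pi/2<\|u\|_2<\pi\}$. The shells $2^{-j}E$ are disjoint, so

$$
\sum_{j=0}^n\int_E|K_{2^j}|=\sum_{j=0}^n\int_{2^{-j}E}|K_{2^n}|\le\frac2\pi(nL\log2+3).
$$

Hence $\liminf_j\int_E|K_{2^j}|\le\frac2\pi L\log2$. Since $K_M\to\check m$ as distributions, $\check m$ is a measure on $E$ of at most this total variation. By homogeneity it is a measure everywhere away from $0$. Formula (2) identifies its total variation on $E$ as $\frac2\pi\|m\|_*\log2$. ∎

### A.3 Upper Bound on the Linear Cost

**Proposition 3.** *For $w\in\Delta^{L-1}$ and odd $k\ge1$,*

$$
\|g_w^k\|_*\le Ck^32^k\|w\|_2T_L,
$$

*and the representing odd measure has a density.*

*Proof.* Let $\phi$ be smooth and supported in $[1,2]$, and set $f(\xi)=w^\top\xi\,\phi(\|\xi\|_\infty)$. We first show that

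$$
\|\check f\|_1\le C\|\phi\|_{C^3}\|w\|_2T_L.\tag{4}
$$

*A pointwise estimate.* Since $\phi(\|\xi\|_\infty)=-\int\phi'(r)\mathbf 1[\|\xi\|_\infty\le r]\,dr$,

$$
|\check f(u)|=\Bigl|\int_1^2\phi'(r)\,\partial_w\prod_jD_r(u_j)\,dr\Bigr|,
$$

where $\partial_w$ differentiates in $u$ along $w$. Let $B=\{j:|u_j|>1\}$, $n=|B|$ and $q=L-n$. For $|t|\le1$ and $r\in[1,2]$, the functions $D_r(t)$ and $\partial_tD_r(t)$ and their first two $r$-derivatives are bounded by $1$. For the remaining coordinates, expand

$$
\prod_{j\in B}D_r(u_j)=\mathbb E_\epsilon\Bigl[e^{ir\epsilon^\top u_B}\prod_{j\in B}\frac{\epsilon_j}{\pi iu_j}\Bigr].
$$

The derivative $\partial_w$ falls on the exponential, on a factor $1/u_j$, or on a factor outside $B$. Bound each $r$-integral directly when $|\epsilon^\top u_B|\le1$, and integrate by parts twice otherwise. Using $w_j\le\|w\|_2$, we get

$$
|\check f(u)|\le C\|\phi\|_{C^3}(1+q)^2\,\mathbb E_\epsilon\left[\frac{|\epsilon^\top w_B|+\|w\|_2\bigl(q+\sum_{j\in B}|u_j|^{-1}\bigr)}{\prod_{j\in B}\pi|u_j|}\,\kappa(\epsilon^\top u_B)\right].
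$$

*Integration.* Substitute $y_j=\epsilon_ju_j$ and use $\mathbb E_\epsilon|\epsilon^\top w_B|\le\|w\|_2$. The region with a given $B$ contributes at most $C\|\phi\|_{C^3}\|w\|_2(1+q)^32^q\pi^{-n}I_n$, where

$$
I_n=\int_{\min|y_j|>1}\Bigl(1+\sum_j|y_j|^{-1}\Bigr)\,\kappa\Bigl(\sum_jy_j\Bigr)\prod_j\frac{dy_j}{|y_j|}.
$$

For $n\ge2$, choose the coordinates of largest and second largest modulus, and call the second modulus $t$. Bound their two terms in the sum by $1$. Bound the reciprocal of the largest in the product by $1/t$, and integrate that coordinate using $\int\kappa=\pi$. Then

$$
I_n\le2\pi n(n-1)\int_1^\infty\frac{3(2\log t)^{n-2}+2(n-2)(2\log t)^{n-3}}{t^2}\,dt\le2\pi\,2^nn!.
$$

The second term is absent when $n=2$, and the final bound also holds for $n=0,1$. Summing over $B$ proves (4), because

$$
\sum_{q=0}^L\binom Lq(1+q)^32^q\left(\frac2\pi\right)^{L-q}(L-q)!=T_L\sum_{q=0}^L\frac{(1+q)^3\pi^q}{q!}\le CT_L.
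$$

*Powers and dilations.* Fix a smooth $\chi$ supported in $[1,2]$ with $\int\chi(r)\,dr/r=1$. Take $\phi(r)=\chi(r)r^{-k}$, so that $\|\phi\|_{C^3}\le Ck^3$, and set $F=(w^\top\xi)^{k-1}f$.

On the support of $f$ we have $|w^\top\xi|\le2$. On $[-2,2]$, the identity function agrees with a triangle wave whose Fourier coefficients have absolute sum $2$. Hence $\|\check F\|_1\le2^{k-1}\|\check f\|_1$. Since $F$ is odd, $F(\xi)=\int\sin(u^\top\xi)\,i\check F(u)\,du$, and (3) yields

$$
g_w(\xi)^k=\int_0^\infty F(t\xi)\,\frac{dt}t=\frac\pi2\int\operatorname{sgn}(u^\top\xi)\,i\check F(u)\,du.
$$

Projecting this measure to the sphere completes the proof. ∎

### A.4 Matching Lower Bound

**Proposition 4.** *For $L\ge3$ and $w\in\Delta^{L-1}$, we have $\|g_w\|_*\ge c\|w\|_2T_L$.*

*Proof.*

*Reduction to one coordinate.* Let $\omega_j$ be the odd density representing $g_{e_j}$. These densities have equal $L^1$ norms by symmetry. Coordinate reflections preserve linear cost, so the inequalities of Khintchine and Minkowski give

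$$
\|g_w\|_*=\mathbb E_\epsilon\Bigl\|\sum_j\epsilon_jw_j\omega_j\Bigr\|_1\ge c\int\Bigl(\sum_jw_j^2\omega_j^2\Bigr)^{1/2}\ge c\|w\|_2\|g_{e_1}\|_*.
$$

*The kernel.* Let $K$ be the kernel of $g_{e_1}$. It is locally integrable away from $0$ by Proposition 3. Formula (2) shows that, for every $A>0$,

$$
\|g_{e_1}\|_*=\frac\pi2\int_{A\le\min_j|u_j|<eA}|K(u)|\,du.\tag{5}
$$

We transform the identity $1/\|\xi\|_\infty=\int_0^\infty\mathbf 1[\|\xi\|_\infty\le r]\,r^{-2}dr$. On the open positive orthant this gives

$$
K=\frac{iQ}{\pi^L\prod_ju_j},\qquad Q=\partial_1J-\frac J{u_1},\qquad J(u)=\int_0^\infty\prod_j\sin(ru_j)\,\frac{dr}{r^2},
$$

with the derivative taken in distributions.

Write $u=(z,s,t)$, where $z\in\mathbb R^n$ and $n=L-2$. Fix a nonzero smooth even function $\psi$ supported in $[-1,1]$ whose cosine transform $\widehat\psi$ is nonnegative. Put $\eta=\psi^{(4)}$ and

$$
\Psi(x)=\int_0^\infty r^2\widehat\psi(r)\cos(rx-L\pi/2)\,dr.
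$$

This function depends only on $L$ modulo $4$. Two integrations by parts give $|\Psi|+|\Psi'|\le C_0\kappa$. One of $\Psi'(0)$ and $\Psi''(0)$ is nonzero, so $\int_{-1}^1|\Psi'|\ge c_0>0$. Both constants are absolute.

Convolution with $\eta$ in $t$ multiplies $\sin(rt)$ by $r^4\widehat\psi(r)$. Expand the product of sines and pair opposite sign patterns. For almost every $u$ in the orthant with $t>1$,

$$
\eta*Q=2^{1-L}\sum_{\epsilon\in\{\pm1\}^n}\sum_{\zeta=\pm1}\zeta\,\epsilon_1\cdots\epsilon_n\Bigl(\epsilon_1\Psi'-\frac\Psi{z_1}\Bigr)(t+\zeta s+\epsilon^\top z).\tag{6}
$$

*Isolated sign patterns.* Let $Z=\sum_jz_j$ and

$$
R_\epsilon(z)=\frac{2^n}Z+\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}\kappa\Bigl(\sum_{j\in S}\epsilon_jz_j\Bigr).
$$

Call $\epsilon$ *isolated* if $R_\epsilon(z)\le\min\{1/3,\ c_0/(16C_0)\}$, and let $\rho(z)$ be the fraction of isolated patterns.

Assume $\min z_j\ge A\ge\max\{4,8C_0/c_0\}$ and $s\ge3Z$. Consider (6) on the window $W_\epsilon=\{t:|t-s+\epsilon^\top z|\le1\}$.

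- Every term with $\zeta=1$ has argument at least $Z$.
- A term with $\zeta=-1$ whose pattern differs from $\epsilon$ on $S\ne\emptyset$ has argument $x-2y$, where $|x|\le1$ and $y=\sum_{j\in S}\epsilon_jz_j$. Here $\kappa(x-2y)\le2\kappa(y)$.

For isolated $\epsilon$, it follows that

$$
\int_{W_\epsilon}|\eta*Q|\,dt\ge2^{1-L}\Bigl(c_0-\frac{2C_0}A-4C_0R_\epsilon\Bigr)\ge2^{-L}c_0.
$$

Isolation also forces $|y|>1$ for every nonempty $S$, so these windows are disjoint. Summing over them gives, for almost every such $(z,s)$,

$$
\|\eta\|_1\int_{|t-s|\le Z+2}|Q|\,dt\ge\frac{c_0}4\,\rho(z).
$$

In this region $Z<t\le2s$, so $s$ and $t$ are the two largest coordinates. The function $|K|$ is invariant under coordinate reflections and under permutations that fix the first coordinate. We therefore have $2^L\binom{L-1}2$ disjoint copies of the region. Using (5) and $\int_{3Z}^\infty ds/(2s^2)=1/(6Z)$, we obtain

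$$
\|g_{e_1}\|_*\ge c\left(\frac2\pi\right)^L\binom{L-1}2\int_{A\le\min z_j<eA}\frac{\rho(z)}{Z\prod_jz_j}\,dz.\tag{7}
$$

*Most patterns are isolated.* The last integrand is symmetric, so we may order $A=z_0<z_1<\dots<z_n$ and multiply by $n!$. On this ordered set,

$$
\frac{A\,dz}{z_n\prod_jz_j}=\prod_{j=1}^n\frac{z_{j-1}\,dz_j}{z_j^2}
$$

is a probability law under which the ratios $z_{j-1}/z_j$ are independent and uniform on $(0,1)$. In particular,

$$
\mathbb Ez_j^{-1/2}=A^{-1/2}(2/3)^j,\qquad \mathbb E[Z/z_n]\le2,\qquad \Pr(z_1<eA)=1-1/e.
$$

Given the earlier coordinates, $z_j$ has density at most $1/z_{j-1}$. The terms of $R_\epsilon$ with $\max S=j$ therefore have total conditional expectation at most $2^{j-1}\pi/z_{j-1}$. Also $2^n/Z\le2^n/z_n$. Subadditivity of the square root and conditional Jensen's inequality give

$$
\mathbb E\sqrt{R_\epsilon}\le\sum_{j=0}^n\mathbb E\sqrt{\frac{2^j\pi}{z_j}}\le\sqrt{\frac\pi A}\sum_{j\ge0}\left(\frac{2\sqrt2}3\right)^j\le18\sqrt{\frac\pi A}.
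$$

Fix $A$ to be a large absolute constant, so that each $\epsilon$ is isolated with probability at least $0.9$. With probability at least $0.3$, it is isolated while $Z\le10z_n$ and $z_1<eA$. The integral in (7) is thus at least $0.03\,n!/A$. Since $\binom{L-1}2(L-2)!\ge L!/6$, the proposition follows. ∎

### A.5 An Explicit Bound at Every Temperature

At small temperatures the link cannot be linearized. We instead test the rule on an affine subspace where $w^\top\xi$ is constant.

**Proposition 5.** *For $L\ge17$, $w\in\Delta^{L-1}$ and $\tau>0$,*

$$
\|m_{w,\tau}\|_*>\frac{L\,\underline\tau_L}{\max\{\tau,1/2\}}.
$$

*Proof.*

*The subspace.* Order the weights decreasingly. Put $v=w_1+w_2\ge2/L$, $a=\min\{\tau,1/2\}$ and $k=L-2$. Flipping signs one at a time moves $\sum_{j\ge3}\epsilon_jw_j$ from $-(1-v)$ to $1-v$ in steps of at most $v$. Since $0<a\le1-v/2$, some choice of signs brings this sum within $v/2$ of $a$.

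For $z=(z_3,\dots,z_L)\in[-1,1]^k$, define

$$
\xi_j=\epsilon_j\Bigl(1+\frac{z_j}L\Bigr)\quad(j\ge3),\qquad \xi_1=\xi_2=\frac1v\Bigl(a-\sum_{j\ge3}w_j\xi_j\Bigr).
$$

Then $w^\top\xi=a$ and $|\xi_1|\le\frac12+\frac{1-v}{Lv}\le1-\frac1L$. Hence

$$
m_{w,\tau}(\xi(z))=\phi(\max_jz_j),\qquad \phi(r)=\tanh\frac{a}{2\tau(1+r/L)}.
$$

Because $a\le\tau$ and $L\ge17$, on $[-1,1]$ we have

$$
-\phi'\ge\frac a{2\tau L}\Bigl(\frac{17}{18}\Bigr)^2\operatorname{sech}^2\frac{17}{32}\ge\frac a{3\tau L}.
$$

*The test measure.* Let

$$
G(r)=\frac1\pi\int_{e^{-L}}^1\Bigl(1-\frac{|r|}s\Bigr)_+\frac{ds}s,\qquad d\nu=\prod_jG'(z_j)\,dz_j.
$$

The function $G$ is nonnegative, Lipschitz and supported in $[-1,1]$, and $\nu\{\max z_j\le r\}=G(r)^k$. For $e^{-L}\le|r|\le e^{-1}$ we have $\pi G(r)\ge\log(1/|r|)-1$. Integration by parts gives

$$
\int m_{w,\tau}(\xi(z))\,d\nu=-\int\phi'G^k\ge\frac a{3\tau L}\cdot\frac2{e\pi^k}\int_0^{k+1}t^ke^{-t}\,dt\ge\frac{a\,k!}{3e\,\tau L\,\pi^k}.\tag{8}
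$$

The last step uses the fact that the median of a gamma distribution is below its mean.

*Linear utilities barely detect the test.* For $x\ge0$, transforming the triangles in $G$ gives

$$
h(x):=\Bigl|\int e^{ixr}G'(r)\,dr\Bigr|=\frac2\pi\int_{e^{-L}x}^x\frac{1-\cos t}{t^2}\,dt.
$$

Thus $h(0)=0$, $0\le h\le1$ and $\int_0^\infty h(x)\,dx/x=L$. For any $\theta$, the function $\theta^\top\xi(z)$ has the form $b+y^\top z$. By (3),

$$
\Bigl|\int\operatorname{sgn}(\theta^\top\xi(z))\,d\nu\Bigr|\le\frac2\pi\int_0^\infty\prod_jh(t|y_j|)\,\frac{dt}t\le\frac{2L}\pi.
$$

Comparing with (8) and using $\pi>e$, we conclude that

$$
\|m_{w,\tau}\|_*\ge\frac{\pi}{6e}\cdot\frac{a\,k!}{\tau L^2\pi^k}>\frac{2a}\tau\,L\,\underline\tau_L=\frac{L\,\underline\tau_L}{\max\{\tau,1/2\}}.\qquad∎
$$

### A.6 Proof of the Threshold

*Proof of Theorem 1.* The Taylor coefficients of $\tanh$ have modulus at most $1$. For $\tau\ge2$, Proposition 3 therefore gives

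$$
\Bigl\|m_{w,\tau}-\frac{g_w}{2\tau}\Bigr\|_*\le C\|w\|_2T_L\sum_{k\ge3}k^3\tau^{-k}\le\frac{C\|w\|_2T_L}{\tau^3}.
$$

By Propositions 3 and 4, there is an absolute $\tau_0$ such that

$$
\frac{c\|w\|_2T_L}\tau\le\|m_{w,\tau}\|_*\le\frac{C\|w\|_2T_L}\tau\qquad(\tau\ge\tau_0).\tag{9}
$$

Since $\|w\|_2T_L\ge1$, part 1 follows from Proposition 1 once $C\ge\tau_0$. For $\tau\ge\tau_0$, the claims involving $c$ follow from (9), Proposition 1 and Theorem 2, after halving $c$.

For $L\ge17$, the sequence $\underline\tau_L$ increases to infinity, and $\underline\tau_{17}>0.77$. Proposition 5 thus gives $\|m_{w,\tau}\|_*>L$ whenever $\tau\le\underline\tau_L$, so the rule is not rational there.

The remaining range $\underline\tau_L<\tau<\tau_0$ is nonempty for only finitely many $L$. Decrease $c$ so that $cT_L\le\underline\tau_L$ for those values. ∎

### A.7 Proof of the Approximation Bound

*Proof of Theorem 3.* Put $H=\tanh\frac1{2\tau}$ and $\bar\tau=\max\{\tau,1\}$. Concavity gives $H\ge c/\bar\tau$.

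*Upper bound.* The margin $m_{w,\tau}(\xi)$ has the sign of $w^\top\xi$ and modulus at most $H$. Rank by $w^\top x$ with probability $H/2$, breaking ties at random, and rank uniformly at random otherwise. The error is at most $H/2$ in margins and $H/4$ in probabilities.

*The outputs.* Let $N=\lfloor\sqrt L\rfloor^2$. There is an $8$-regular multigraph on $N$ vertices whose transition matrix $P$ satisfies

$$
\bigl\|P-\mathbf 1\mathbf 1^\top/N\bigr\|_{\rm op}\le\frac{5\sqrt2}8<0.9
$$

(Hoory et al., 2006, Theorem 8.2). Use the Fréchet embedding: let $f(a)$ list the graph distances from $a$ to all vertices, padded with zeros to length $L$. Define

$$
t=\lceil10\log(\bar\tau\log^2L)\rceil,\qquad D=\tfrac12\log_8N,\qquad \varepsilon=\sqrt{t/D},\qquad h=\varepsilon D\min\{\tau,1\}.
$$

The hypothesis on $\tau$ gives $\varepsilon\to0$. Let $X$ consist of the points

$$
y_a=f(a)-\bigl(w^\top f(a)\bigr)\mathbf 1,\qquad x_a=y_a+h\mathbf 1.
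$$

If $a$ and $b$ are at distance $d$, the largest and smallest entries of $f(a)-f(b)$ are $d$ and $-d$. Hence

$$
w^\top(x_a-y_b)=h,\qquad d\le\|x_a-y_b\|_\infty\le h+2d.
$$

*Near and far pairs.* If $d\le t$, then

$$
m_{w,\tau}(x_a-y_b)\ge\tanh\frac1{2\tau+4\varepsilon\bar\tau}=(1-o(1))H.
$$

The last step uses concavity of $\tanh$ when $\tau\ge1$, and uniform continuity of $x\mapsto\tanh(1/x)$ on $(0,\infty)$ when $\tau\le1$.

If $d\ge D$, the margin is at most $\varepsilon/(2\bar\tau)=o(H)$. At most a fraction $2N^{-1/2}$ of all pairs have $d<D$, and their margins are at most $H$. Since $P^t$ is supported on pairs with $d\le t$, the matrix $B=P^t-\mathbf 1\mathbf 1^\top/N$ satisfies

$$
\frac1N\sum_{a,b}B_{ab}\,m_{w,\tau}(x_a-y_b)\ge(1-o(1))H.
$$

*Comparison with rankings.* We have $\|B\|_{\rm op}\le0.9^t\le1/(\bar\tau\log^2L)$. By Proposition 2, the same sum for the margins of any random ranking is $O(H/\log L)$. A best random ranking matches every margin within $2\delta(X)$, and $\frac1N\sum_{a,b}|B_{ab}|\le2$. Therefore $4\delta(X)\ge(1-o(1))H$. ∎
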